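# ERROR ESTIMATES UNIFORM IN THE COST PARAMETER FOR THREE DIMENSIONAL PARABOLIC OPTIMAL CONTROL PROBLEMS WITH POINTWISE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation on a convex polyhedron in $\mathbb R^3$, controlled through the amplitude of a point source, when the control cost $\alpha$ is small or zero. The desired state is bounded and the control bounds are finite. We show that the reduced optimality system obeys a maximum principle in time. Consequently, the optimal control is locally Hölder continuous in the open time interval with every exponent below $\frac12$, uniformly in $\alpha\ge0$. In particular, it is bang-bang only if it is constant. For linear finite elements and piecewise constant time stepping on quasi-uniform meshes in space and time, we prove that the error in the control is $\mathcal O(k^{1/2}+h^3/k)$ in $L^1$ and $\mathcal O(k^{1/2}+h^{3/4}+h^3/k)$ in $L^2$, up to logarithms and uniformly in $\alpha\ge0$. No source condition and no assumption on the active set is needed. The earlier estimate of Leykekhman and Vexler, which allows rougher data, carries the factor $\alpha^{-7/2}$. For $\alpha=0$ we also prove lower bounds for the worst error over a ball of desired states. If the control bounds have opposite signs, the $L^1$ rate is sharp up to logarithms. If both are positive and $k\sim h^2$, the rate $h^{3/4}$ cannot be improved for almost every position of the source.

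**Key words.** optimal control, pointwise control, parabolic problems, vanishing regularization, maximum principle, finite elements, error estimates

**AMS subject classifications.** 49M25, 49N60, 65M15, 65M60

## 1. Introduction

We are concerned with the problem

$$\min_{q,u}\ \frac12\int_0^T\|u(t)-\widehat u(t)\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt \tag{1.1}$$

governed by

$$u_t-\Delta u=q(t)\delta_{x_0}\ \text{ in } I\times\Omega,\qquad u=0\ \text{ on } I\times\partial\Omega,\qquad u(0)=0, \tag{1.2}$$

with controls in

$$Q_{\rm ad}=\{q\in L^2(I): q_a\le q\le q_b \text{ a.e.}\}. \tag{1.3}$$

The domain $\Omega\subset\mathbb R^3$ is a convex polyhedron, $x_0\in\Omega$, and $I=(0,T)$. Throughout, the bounds $q_a<q_b$ are finite, $\|\widehat u\|_{L^\infty(I\times\Omega)}\le R$, and $\alpha\ge0$. The value $\alpha=0$ is included. We write $\bar q_\alpha$ for the optimal control, and $\bar q_{\alpha,kh}$ for its approximation by the cG(1)dG(0) method with time step $k$ and mesh size $h$.

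For fixed $\alpha>0$, this discretization was analyzed by Gong, Hinze, and Zhou [11] under the coupling $k=\mathcal O(h^3)$. Leykekhman and Vexler removed the coupling and raised the order, first in two dimensions [12] and then in three [13]. For $\widehat u\in L^\infty(I;L^3(\Omega))$ and $\alpha\le1$, their result [13, Theorem 4.3] bounds the $L^2(I)$ error by $\alpha^{-7/2}(k^{1/2}+h)$ times logarithms. The power of $\alpha$ arises because each step of their regularity argument passes through the projection formula $\bar q_\alpha=P_{Q_{\rm ad}}(-\bar z(\cdot,x_0)/\alpha)$, where $\bar z$ is the adjoint state. We ask how much of this regularity and convergence is really due to the control cost.

Without a control cost one usually expects bang-bang controls, possibly with infinitely many switches [5]. Error estimates for controls that remain valid as $\alpha\to0$ are typically based on a source condition, or on a bound for the measure of the set where the switching function is small. See [8, 19] for elliptic problems, [6] for the regularization error, and [7] for parabolic problems with control profiles in $H^{-1}(\Omega)$. We are not aware of such estimates for a Dirac source.

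It turns out that (1.1)–(1.3) needs neither a control cost nor a condition of this kind. We prove that $\bar q_\alpha$ is locally Hölder continuous in $I$, uniformly in $\alpha\ge0$ (Theorem 2.4). We also prove that the regularization error $\bar q_\alpha-\bar q_0$ is of order $\alpha$ in $L^1(I)$ and $\alpha^{3/4}$ in $L^2(I)$, up to logarithms (Theorem 2.6). Our main result, Theorem 4.2, states that on quasi-uniform meshes in space and time, and for $1\le p\le2$,

$$\|\bar q_\alpha-\bar q_{\alpha,kh}\|_{L^p(I)}\le c\,\ell^4\left(\frac{k}{\alpha+k^{1/2}}+\frac{h}{(\alpha+h^{1/2})^{1-1/p}}+\frac{h^3}{k+\alpha^{1/2}h^{3/2}}\right). \tag{1.4}$$

Here $\ell=1+|\ln k|+|\ln h|$, and $c$ is independent of $\alpha$.

For $p=2$ and $0<\alpha\le1$, this replaces $\alpha^{-7/2}(k^{1/2}+h)$ by $k^{1/2}+\alpha^{-1/2}h$. For $p=1$ and $k\ge h^2$, the order $k^{1/2}+h$ survives all the way to $\alpha=0$. Our assumptions on $\widehat u$, the bounds, and the time mesh are stronger than those in [13]. Theorem 4.4 shows that some strengthening is necessary, since for $\alpha=0$ there is in general no uniform convergence on bounded subsets of $L^\infty(I;L^3(\Omega))$. The same theorem shows that, for $\alpha=0$, each term in (1.4) occurs for suitable data. In particular, uniform convergence can fail when $k=\mathcal O(h^3)$.

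The key observation is that the reduced Hessian is, after a reflection, a convolution in time with a completely monotone kernel behaving like $|t|^{-1/2}$. Its inverse is a nonlocal operator of order $\frac12$ with a maximum principle, and the optimality system is an obstacle problem for this operator.

The tools that this makes available are known. Maximum principles for convolution kernels are classical [2], and the $L^1$ argument follows Brezis and Strauss [3]. Comparison of a solution with its translates is standard for the fractional obstacle problem [18]. Related energies occur in constrained equilibrium problems [10] and in optimal trade execution [1]. Our contribution is to identify this structure in (1.1)–(1.3) and to carry it over to the discretization.

We denote by $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ the inner product and norm of $L^2(D)$, and by $\|\cdot\|_p$ the norm of $L^p(\mathbb R)$. The Fourier transform is $\mathcal F$, and

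$$\langle\omega\rangle=1+|\omega|,\qquad L(\tau)=\ln(3+1/|\tau|),\qquad \Delta_\tau g(t)=g(t+\tau)-g(t).$$

Positive constants $c$ may depend on $\Omega,x_0,T,q_a,q_b,R$ and the quasi-uniformity of the meshes. They never depend on $\alpha$, $k$, or $h$.

Section 2 treats the continuous problem. Section 3 describes the discretization and states two consistency results, which are proved in sections 5 and 6. Section 4 contains the error estimate and the statement of the lower bounds, which are proved in section 7.

## 2. Continuous problem and regularity

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$, orthonormal eigenpairs $(\lambda_i,\phi_i)$, and heat kernel $\Gamma$. Let $B_\varrho$ be the ball of radius $\varrho$ about $x_0$, and fix $\varrho_0$ with $\overline B_{2\varrho_0}\subset\Omega$. We fix a smooth function $\varphi$ supported in the unit ball with $\varphi(0)=1$, and put $\varphi_\varrho(x)=\varphi((x-x_0)/\varrho)$.

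The state is defined by transposition, as in [13]. This gives a bounded injective operator $S:L^2(I)\to L^2(I\times\Omega)$. We set $H=S^*S$ and $b=S^*\widehat u$. Thus $b=v(\cdot,x_0)$, where

$$-v_t+Av=\widehat u,\qquad v(T)=0. \tag{2.1}$$

On $L^\infty(\Omega)$ we have $\|e^{-tA}\|\le1$ and $\|Ae^{-tA}\|\le c/t$ for $0<t\le 2T$; see [15]. Duhamel's formula therefore yields

$$\|v(t+\tau)-v(t)\|_{L^\infty(\Omega)}\le R\Big(|\tau|+\int_0^T\min(2,c|\tau|/s)\,ds\Big)\le c|\tau|L(\tau). \tag{2.2}$$

For every $\alpha\ge0$ the reduced functional is strictly convex, and $Q_{\rm ad}$ is weakly compact. Hence $\bar q_\alpha$ exists and is the unique $q\in Q_{\rm ad}$ with

$$(\alpha q+Hq-b)(t)\,(\xi-q(t))\ge0\quad\text{for all }\xi\in[q_a,q_b]\text{ and a.e. }t\in I. \tag{2.3}$$

For $\lambda>0$, let $S^\lambda q=y$ solve $y'+\lambda y=q$, $y(0)=0$, and let $H^\lambda=(S^\lambda)^*S^\lambda$. Expansion in eigenfunctions gives

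$$H=\int H^\lambda\,d\mu_0(\lambda),\qquad \mu_0=\sum_i\phi_i(x_0)^2\delta_{\lambda_i}.$$

Extend $q$ to a function $q^\circ$ on $\mathbb R$ by setting $q^\circ(t)=-q(2T-t)$ on $(T,2T)$ and $q^\circ=0$ outside $(0,2T)$. The function $z=H^\lambda q$ is characterized by

$$-z''+\lambda^2z=q,\qquad z'(0)=\lambda z(0),\qquad z(T)=0.$$

The convolution $\frac1{2\lambda}e^{-\lambda|\cdot|}*q^\circ$ satisfies the same conditions. Indeed, it is a multiple of $e^{\lambda t}$ for $t<0$, and it is odd about $T$.

For any nonzero positive measure $\mu$ on $(0,\infty)$ with $\int\lambda^{-2}d\mu<\infty$, define

$$\kappa(t)=\int\frac{e^{-\lambda|t|}}{2\lambda}\,d\mu(\lambda),\qquad m(\omega)=\mathcal F\kappa(\omega)=\int\frac{d\mu(\lambda)}{\lambda^2+\omega^2},\qquad Kg=\kappa*g.$$

We have just seen that $H_\mu=\int H^\lambda d\mu$ satisfies

$$H_\mu q=(Kq^\circ)|_I,\qquad (H_\mu q,q)_I=\frac1{4\pi}\int m\,|\mathcal Fq^\circ|^2\,d\omega. \tag{2.4}$$

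We call $\mu$ *admissible* if

$$c^{-1}\langle\omega\rangle^{-1/2}\le m(\omega)\le c\langle\omega\rangle^{-1/2}\qquad(\omega\in\mathbb R).$$

Constants in statements about admissible measures depend on the measure only through this $c$. We will often use the following consequence of the layer cake formula:

$$\mu((0,\Theta])\le c\,\Theta^{3/2}\ \text{ for all }\Theta>0\quad\Longrightarrow\quad\int f\,d\mu\le c\int_0^\infty f(\lambda)\lambda^{1/2}d\lambda \tag{2.5}$$

for every nonincreasing $f\ge0$.

**Lemma 2.1.** *The measure $\mu_0$ is admissible.*

*Proof.* The Gaussian bound for $\Gamma$ gives $\mu_0((0,\Theta])\le e\,\Gamma(1/\Theta,x_0,x_0)\le c\Theta^{3/2}$. Since $\mu_0$ is supported in $[\lambda_1,\infty)$, the upper bound for its symbol $m_0$ follows from (2.5).

Put $G^z=(A+z)^{-1}\delta_{x_0}$, so that $m_0(\omega)=\|G^{i\omega}\|_\Omega^2$. Then

$$1=\int_\Omega G^{i\omega}(A+i\omega)\varphi_\varrho\,dx\le c\,m_0(\omega)^{1/2}\big(\varrho^{-1/2}+|\omega|\varrho^{3/2}\big).$$

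The choice $\varrho=\varrho_0\langle\omega\rangle^{-1/2}$ gives the lower bound. ∎

**Lemma 2.2.** *Let $\mu$ be admissible and $\alpha\ge0$.*

(a) *We have $\kappa(t)\le c|t|^{-1/2}$ for all $t$, and $\kappa(t)\ge c|t|^{-1/2}$ for $|t|\le1$.*

(b) *There are a number $a\in(0,c]$ and an even function $\nu\ge0$, both depending on $\alpha$, such that*

$$\frac1{\alpha+m(\omega)}=a+\int_{\mathbb R}(1-\cos\omega s)\,\nu(s)\,ds,\qquad \int_{|s|>\tau}\nu\,ds\le c\tau^{-1/2}\quad(0<\tau\le1). \tag{2.6}$$

*If $\alpha>0$, then $a+\int\nu\,ds=1/\alpha$.*

*Proof.* (a) Since $\mu((0,\Theta])\le2\Theta^2m(\Theta)\le c\Theta^{3/2}$, the upper bound follows from (2.5). For $\omega\ge1$ and $N\ge1$, (2.5) also gives

$$m(\omega)\le\omega^{-2}\mu((0,N\omega])+c(N\omega)^{-1/2}.$$

For a fixed large $N$ we deduce $\mu((0,N\omega])\ge c\omega^{3/2}$. Hence $\kappa(1/\omega)\ge c\omega^{1/2}$.

(b) The function $x\mapsto\alpha+\int(\lambda^2+x)^{-1}d\mu$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function, and so has the form

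$$a+a'x+\int_{(0,\infty)}\frac{x}{x+\lambda^2}\,d\beta(\lambda)$$

with $a,a'\ge0$ and a positive measure $\beta$; see [17, Theorems 6.2 and 7.3]. Here $a=1/(\alpha+m(0))$, and admissibility forces $a'=0$.

The identity in (2.6) now holds with $\nu(s)=\int\frac\lambda2e^{-\lambda|s|}d\beta$. Moreover,

$$\int_{|s|>\tau}\nu\,ds=\int e^{-\lambda\tau}d\beta\le\int\frac{d\beta}{1+\lambda^2\tau^2}\le\frac1{m(1/\tau)}.$$

The last assertion follows by letting $x\to\infty$. ∎

With $a$ and $\nu$ as above, we introduce the bounded self-adjoint operators

$$\Lambda_nw=aw-\int_{|s|>1/n}\Delta_sw\;\nu(s)\,ds .$$

Their symbols increase to $1/(\alpha+m)$, so that

$$\Lambda_n(\alpha+K)g\to g\ \text{ in }L^2(\mathbb R)\quad\text{for every } g\in L^2(\mathbb R). \tag{2.7}$$

Let $Z=\{0,T,2T\}$ and $d(t)=\min(1,\operatorname{dist}(t,Z))$. The next lemma contains the maximum principle and a weighted $L^1$ contraction.

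**Lemma 2.3.** *Let $\mu$ be admissible, $\alpha\ge0$, and $f,g\in L^2(\mathbb R)$.*

(a) *If $C\ge0$ and $(\alpha+K)g\le C$ a.e. on $\{g>0\}$, then $(\alpha+K)g\le C$ a.e. on $\mathbb R$.*

(b) *If $g\cdot(\alpha+K)(f-g)\ge0$ a.e., then $\int_Id^{-1/4}|g|\,dt\le c\|f\|_2$.*

*Proof.* (a) Put $w=(\alpha+K)g$ and $w_+=\max(w-C,0)$. Then

$$(\Lambda_nw,w_+)_{\mathbb R}=a(w,w_+)_{\mathbb R}+\frac12\int_{|s|>1/n}(\Delta_sw,\Delta_sw_+)_{\mathbb R}\,\nu(s)\,ds\ge a\|w_+\|_2^2.$$

By (2.7), the left side tends to $(g,w_+)_{\mathbb R}\le0$. Thus $w_+=0$.

(b) Put $w=(\alpha+K)(f-g)$. Let $\sigma=\operatorname{sign}w$ where $w\ne0$, and $\sigma=\operatorname{sign}g$ elsewhere. Then $\sigma w=|w|$ and $\sigma g=|g|$. Since $\nu\ge0$, we have $\sigma\Lambda_nw\ge\Lambda_n|w|$.

Take $0\le\chi\in L^2(\mathbb R)$. By Lemma 2.2(b), $K\chi=(\alpha+K)\chi'$, where $\chi'=\chi$ if $\alpha=0$ and $\chi'=\alpha\,\nu*\chi$ otherwise. In both cases $\chi'\ge0$. Testing with $K\chi\ge0$ and using (2.7) twice gives

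$$(\sigma(f-g),K\chi)_{\mathbb R}\ge(|w|,\chi')_{\mathbb R}\ge0.$$

Hence $(|g|,K\chi)_{\mathbb R}\le(|f|,K\chi)_{\mathbb R}$. By monotone convergence this remains true for $\chi=d^{-3/4}1_{[0,2T]}$.

For this $\chi$, Lemma 2.2(a) gives $K\chi\ge c\,d^{-1/4}$ on $I$. Also, $\kappa\in L^1(\mathbb R)$ and Lemma 2.2(a) give $\|K\chi\|_2\le\|\kappa\|_{3/2}\|\chi\|_{6/5}\le c$. ∎

For admissible $\mu$, let $q(\mu,\alpha)$ be the unique solution of (2.3) with $H_\mu$ in place of $H$ and the same $b$. Thus $\bar q_\alpha=q(\mu_0,\alpha)$.

**Theorem 2.4** (uniform regularity). *Let $\mu$ be admissible, $\alpha\ge0$, and $q=q(\mu,\alpha)$. Then $q$ is continuous in $I$, and*

$$|\Delta_\tau q^\circ(t)|\le c|\tau|^{1/2}\big(L(\tau)+d(t)^{-1/2}\big)\qquad(t\notin Z,\ 0<|\tau|\le1). \tag{2.8}$$

*In particular, $\bar q_0$ takes values only in $\{q_a,q_b\}$ if and only if it is identically $q_a$ or identically $q_b$.*

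*Proof. Step 1: Estimate for $w=Kq^\circ$.* Let $X$ be the set of those $t$ for which the segment from $t$ to $t+\tau$ meets $Z$. It is a union of three intervals of length $|\tau|$. Write $g=\Delta_\tau q^\circ=g_1+g_2$, where $g_2=g1_X$.

If $t$ and $t+\tau$ lie in $I$, we add (2.3) at these two points and obtain

$$g\,(\alpha g+Kg-\Delta_\tau b)\le0 .$$

By reflection, the same holds in $(T,2T)$ with $b^\circ$ in place of $b$. Hence (2.2) implies $Kg\le c|\tau|L(\tau)$ a.e. on $\{g_1>0\}$.

This set is also the positivity set of $g_1-|g_2|$, and $K(g_1-|g_2|)\le Kg$. Lemma 2.3(a), applied with parameter zero, therefore yields

$$Kg\le c|\tau|L(\tau)+2K|g_2|\quad\text{on }\mathbb R.$$

The same argument applies to $-g$. Since $g_2$ is bounded and supported in $X$, Lemma 2.2(a) gives

$$|\Delta_\tau w(t)|\le c|\tau|\big(L(\tau)+(d(t)+|\tau|)^{-1/2}\big). \tag{2.9}$$

In particular, $\|\Delta_\tau w\|_\infty\le c|\tau|^{1/2}$.

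*Step 2: Estimate for $q^\circ$.* Take $a,\nu$ from Lemma 2.2 with parameter zero. Dyadic summation in (2.6) shows that

$$\int_{|s|\le|\tau|}|s|\,\nu\,ds\le c|\tau|^{1/2},\qquad \int_{|s|\le|\tau|}|s|L(s)\,\nu\,ds\le c|\tau|^{1/2}L(\tau).$$

By (2.7) and (2.9), we therefore have $q^\circ=aw-\int\Delta_sw\,\nu\,ds$, where the integral converges locally uniformly off $Z$. This proves continuity.

Write $d=d(t)$. For $|\tau|\ge d/4$, (2.8) follows from the boundedness of $q$. For $|\tau|<d/4$, (2.9) gives

$$|\Delta_s\Delta_\tau w(t)|\le c\begin{cases}|s|\,(L(s)+d^{-1/2}),&|s|\le|\tau|,\\ |\tau|\,(L(\tau)+d^{-1/2}),&|\tau|<|s|\le d/2,\\ |\tau|^{1/2},&|s|>d/2.\end{cases}$$

Integrating against $\nu$ and using (2.6) proves (2.8). ∎

**Lemma 2.5.** *Let $q\in Q_{\rm ad}$ satisfy (2.8). Set $\mathcal A_0=\{|\omega|<2\}$ and $\mathcal A_j=\{2^j\le|\omega|<2^{j+1}\}$ for $j\ge1$. Then, for $0<|\tau|\le1$ and $j\ge0$,*

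$$\|\Delta_\tau q^\circ\|_2\le c|\tau|^{1/2}L(\tau),\qquad \|\mathcal Fq^\circ\|_{\mathcal A_j}\le c\,(j+1)2^{-j/2}. \tag{2.10}$$

*Proof.* The function $\Delta_\tau q^\circ$ is supported in $[-1,2T+1]$. For the first estimate, use boundedness where $d\le|\tau|$ and (2.8) elsewhere. For $j\ge1$, the second follows from the first by Plancherel's theorem with $\tau=2^{-j}$. For $j=0$ it is trivial. ∎

We can now estimate the effect of changing the cost parameter or the kernel.

**Theorem 2.6** (stability). *Let $1\le p\le2$, $\alpha\ge0$, and $0<\varepsilon\le1$.*

(a) *There holds*

$$\|\bar q_{\alpha+\varepsilon}-\bar q_\alpha\|_{L^p(I)}\le cL(\varepsilon)^2\varepsilon^{\frac12+\frac1{2p}}.$$

(b) *If $\tilde\mu$ is admissible and its symbol satisfies $|m_0-\tilde m|\le c\varepsilon$, then*

$$\|\bar q_\alpha-q(\tilde\mu,\alpha)\|_{L^p(I)}\le cL(\varepsilon)^2\,\varepsilon\,(\alpha+\varepsilon^{1/2})^{\frac1p-1}.$$

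*Proof.* Let $K$ and $\tilde K$ belong to $\mu_0$ and $\tilde\mu$. In the two cases we set

- (a) $\alpha'=\alpha+\varepsilon$, $\quad q_2=\bar q_\alpha$, $\quad r=-\varepsilon q_2^\circ$;
- (b) $\alpha'=\alpha$, $\quad q_2=q(\tilde\mu,\alpha)$, $\quad r=(\tilde K-K)q_2^\circ$.

Let $g=\bar q_{\alpha'}^\circ-q_2^\circ$. Adding the two variational inequalities and reflecting gives

$$g\,\big((\alpha'+K)g-r\big)\le0\quad\text{a.e. on }\mathbb R. \tag{2.11}$$

In both cases $r=(\alpha'+K)f$, with

$$|\mathcal Ff|\le c\min(1,\varepsilon\langle\omega\rangle^{1/2})\,|\mathcal Fq_2^\circ|.$$

In case (b), we also have $|\mathcal Fr|\le c\min(\varepsilon,\langle\omega\rangle^{-1/2})|\mathcal Fq_2^\circ|$. We sum (2.10) over $j$, splitting the sum at $2^j=\varepsilon^{-2}$. In both cases this gives

$$\|f\|_2+\|r\|_\infty\le c\varepsilon L(\varepsilon)^2.$$

Apply Lemma 2.3(b) to $g$ and Lemma 2.3(a) to $\pm g$. With $w=(\alpha'+K)g$, we obtain

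$$\int_Id^{-1/4}|g|\,dt+\|w\|_\infty\le c\varepsilon L(\varepsilon)^2. \tag{2.12}$$

We next bound $g$ pointwise, using $a,\nu$ for the parameter $\alpha'$. For $0<\tau\le1$, let $\chi=\tau^{-1}1_{(t,t+\tau)}$. By (2.6),

$$\|\Lambda_n\chi\|_1\le a+2\int\min(1,|s|/\tau)\,\nu\,ds\le c\tau^{-1/2}.$$

Thus (2.7) implies $|(g,\chi)_{\mathbb R}|\le c\tau^{-1/2}\|w\|_\infty$. Both controls satisfy (2.8), so

$$|g(t)|\le c\tau^{1/2}\big(L(\tau)+d(t)^{-1/2}\big)+c\tau^{-1/2}\varepsilon L(\varepsilon)^2.$$

Choosing $\tau=\varepsilon d(t)^{1/2}$ gives $|g|\le cL(\varepsilon)^2\varepsilon^{1/2}d^{-1/4}$.

If $\alpha'>0$, then in addition $g=w/\alpha'-\nu*w$, whence $|g|\le2\|w\|_\infty/\alpha'$. Together,

$$|g|\le cL(\varepsilon)^2\,\frac{\varepsilon}{\alpha'+\varepsilon^{1/2}}\;d^{-1/4}.$$

Insert this bound for the factor $|g|^{p-1}$ in $\int_I|g|^p$. Since $p-1\le1$ and $d\le1$, (2.12) completes the proof. ∎

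## 3. Discretization and consistency results

Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements on a quasi-uniform tetrahedral mesh of size $h$. We write $A_h$ for the discrete negative Laplacian, $P_h$ and $R_h$ for the $L^2$ and Ritz projections, and $i_h$ for the nodal interpolant. Define $\delta_h\in V_h$ by $(\delta_h,\chi)_\Omega=\chi(x_0)$ for $\chi\in V_h$. The following estimates are standard:

$$\|w-R_hw\|_\Omega+h^{3/2}\|w-R_hw\|_{L^\infty(\Omega)}\le ch^2\|Aw\|_\Omega,\qquad c^{-1}h^{-3}\le\|\delta_h\|_\Omega^2\le ch^{-3}. \tag{3.1}$$

The time intervals $I_n=(t_{n-1},t_n]$, $n=1,\dots,N$, have lengths $k_n$ with $ck\le k_n\le k$. From now on, $k$ and $h$ are smaller than a fixed constant, and we put

$$\rho=k+h^2.$$

Let $X_k$ be the space of piecewise constant functions in time, $P_k$ the $L^2$ projection onto $X_k$, and $\pi_k$ the interpolation at right endpoints. The backward difference on $X_k$ and its $L^2(I)$ adjoint are

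$$(D_ky)_n=\frac{y_n-y_{n-1}}{k_n},\qquad (D_k^*y)_n=\frac{y_n-y_{n+1}}{k_n},\qquad y_0=y_{N+1}=0.$$

They satisfy $(D_ky,y)_I\ge0$ and $\|D_k^*y\|_I\le ck^{-1}\|y\|_I$.

The cG(1)dG(0) state $S_{kh}q\in X_k\otimes V_h$ is defined by

$$(D_k+A_h)S_{kh}q=(P_kq)\,\delta_h. \tag{3.2}$$

We put $H_{kh}=S_{kh}^*S_{kh}$ and $b_{kh}=S_{kh}^*\widehat u$.

Let $\mu_h$ be defined like $\mu_0$, using the eigenpairs of $A_h$, and let $m_h$ be its symbol. This measure has mass $\|\delta_h\|_\Omega^2$ and is supported in $[\lambda_1,\Theta_h]$, where $\Theta_h=ch^{-2}$. The operator $H_h=H_{\mu_h}$ is the Hessian of the spatially discrete problem.

The symbol $m_h$ decays like $\omega^{-2}$ for $|\omega|\gg h^{-2}$, so $\mu_h$ is not admissible. The first result replaces it by an admissible measure. The replacement is used only in the analysis.

**Theorem 3.1** (consistency in space). *We have $\mu_h((0,\Theta])\le c\Theta^{3/2}$ for all $\Theta>0$. Moreover, there is a measure $\tilde\mu$, admissible with a constant independent of $h$, such that*

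$$|m_0(\omega)-\tilde m(\omega)|\le ch,\qquad |\tilde m(\omega)-m_h(\omega)|\le ch\min(1,h^2|\omega|). \tag{3.3}$$

We prove this in section 5. We write $\tilde H=H_{\tilde\mu}$.

**Theorem 3.2** (residual estimates). *Let $q\in Q_{\rm ad}$ satisfy (2.8), and let $r=b_{kh}-b+\tilde Hq-H_{kh}q$. Then*

$$\|r\|_I\le c\ell^4\rho,\qquad\|D_k^*P_kr\|_I\le c\ell^2.$$

We prove this in section 6. The following lemma takes the place of coercivity when $\alpha=0$.

**Lemma 3.3.** *For $y\in X_k$ and $q\in L^2(I)$,*

$$|(y,q)_I|\le c\big(\rho^{3/4}\|D_k^*y\|_I+\rho^{-1/4}\|y\|_I\big)\|S_{kh}q\|_{I\times\Omega}.$$

*In particular, $\|P_kq\|_I\le c\rho^{3/4}k^{-1}\|S_{kh}q\|_{I\times\Omega}$.*

*Proof.* Let $\psi=R_h\varphi_\varrho$, where $\varrho=C\rho^{1/2}$. By (3.1), $|\psi(x_0)-1|\le c(h/\varrho)^{1/2}\le\frac12$ for a fixed large $C$. Also $\|\psi\|_\Omega\le c\rho^{3/4}$ and $\|A_h\psi\|_\Omega=\|P_hA\varphi_\varrho\|_\Omega\le c\rho^{-1/4}$.

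Testing (3.2) with $y\psi$ gives

$$\psi(x_0)(y,q)_I=\big(S_{kh}q,\,(D_k^*y)\psi+yA_h\psi\big)_{I\times\Omega}.$$

This proves the first assertion. The second follows with $y=P_kq$. ∎

## 4. Discretization of the optimal control problem

The discrete control $\bar q_{\alpha,kh}$ minimizes

$$\tfrac12\|S_{kh}q-\widehat u\|_{I\times\Omega}^2+\tfrac\alpha2\|q\|_I^2$$

over $Q_{\rm ad}\cap X_k$. It is unique for every $\alpha\ge0$ by Lemma 3.3. Since $P_kQ_{\rm ad}\subset Q_{\rm ad}$, it satisfies

$$(\alpha\bar q_{\alpha,kh}+H_{kh}\bar q_{\alpha,kh}-b_{kh},\,q-\bar q_{\alpha,kh})_I\ge0\quad\text{for all }q\in Q_{\rm ad}. \tag{4.1}$$

For $\alpha>0$, it is therefore the discrete control of [13]. We first compare it with the auxiliary control $\tilde q=q(\tilde\mu,\alpha)$.

**Proposition 4.1.** *For every $\alpha\ge0$,*

$$\|\bar q_{\alpha,kh}-\tilde q\|_I\le c\ell^4\left(\frac k{\alpha+k^{1/2}}+\frac{h^3}{k+\alpha^{1/2}h^{3/2}}\right).$$

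*Proof.* Put $\eta=\bar q_{\alpha,kh}-\tilde q$, and let $r$ be the residual of Theorem 3.2 with $q=\tilde q$. That theorem applies by Theorems 2.4 and 3.1. Adding (4.1) and the variational inequality for $\tilde q$ gives

$$\alpha\|\eta\|_I^2+\|S_{kh}\eta\|_{I\times\Omega}^2\le(r,\eta)_I. \tag{4.2}$$

The first estimate in (2.10) implies

$$\|\eta-P_k\eta\|_I=\|\tilde q-P_k\tilde q\|_I\le c\ell k^{1/2}. \tag{4.3}$$

By Lemma 3.3 and Theorem 3.2,

$$(r,\eta)_I=(P_kr,\eta)_I+(r,\eta-P_k\eta)_I\le c\ell^4\rho^{3/4}\|S_{kh}\eta\|_{I\times\Omega}+c\ell^5\rho k^{1/2}.$$

Young's inequality then yields

$$\alpha\|\eta\|_I^2+\|S_{kh}\eta\|_{I\times\Omega}^2\le c\ell^8\rho^{3/2}. \tag{4.4}$$

We conclude that

$$\|\eta\|_I\le c\ell^4\min\left(\frac\rho\alpha,\ \frac{\rho^{3/4}}{\alpha^{1/2}},\ \frac{\rho^{3/2}}k\right).$$

The first bound comes from (4.2) and the second from (4.4). The third combines (4.3), (4.4), and Lemma 3.3. For $k\ge h^2$, use the first and third bounds. For $k<h^2$, use the second and third. ∎

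**Theorem 4.2** (main result). *Let $q_a<q_b$ be finite, let $\|\widehat u\|_{L^\infty(I\times\Omega)}\le R$, and let the meshes be as in section 3. Then (1.4) holds for all $\alpha\ge0$ and $1\le p\le2$. In particular,*

$$\sup_{\alpha\ge0}\|\bar q_\alpha-\bar q_{\alpha,kh}\|_{L^p(I)}\le c\ell^4\left(k^{1/2}+h^{\frac12+\frac1{2p}}+\frac{h^3}k\right).$$

*Proof.* By Theorem 3.1, we can apply Theorem 2.6(b) with $\varepsilon=h$ to $\bar q_\alpha-\tilde q$. Proposition 4.1 bounds $\tilde q-\bar q_{\alpha,kh}$. ∎

For $p=1$ the middle term can be dropped, because $h\le k^{1/2}+h^3/k$. The last term can be avoided by adding a small cost to the discrete problem.

**Corollary 4.3.** *Under the same assumptions, and with no relation between $k$ and $h$,*

$$\sup_{\alpha\ge0}\|\bar q_\alpha-\bar q_{\alpha+h,kh}\|_{L^p(I)}\le c\ell^4\big(k^{1/2}+h^{\frac12+\frac1{2p}}\big).$$

*Proof.* Combine Theorem 2.6(a) for $\varepsilon=h$ with (1.4) for the parameter $\alpha+h$. ∎

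To state the lower bounds, let $\mathcal U_R$ be the ball of radius $R$ in $L^\infty(I\times\Omega)$. For a set $\mathcal U$ of desired states, put

$$E_p(\mathcal U)=\sup_{\widehat u\in\mathcal U}\|\bar q_0-\bar q_{0,kh}\|_{L^p(I)}.$$

**Theorem 4.4** (lower bounds).

(a) *If $q_a<0<q_b$, then $E_1(\mathcal U_1)\ge c\min(1,\,k^{1/2}+h^3/k)$.*

(b) *If $q_a<0<q_b$ and $\mathcal U$ consists of the bounded functions in the unit ball of $L^\infty(I;L^3(\Omega))$, then $E_1(\mathcal U)\ge c$.*

(c) *Let $q_a>0$ and $1<p\le2$. Consider any sequence of meshes as in section 3, with $h\to0$ and $k/h^2$ bounded above and below by positive constants. For almost every $x_0\in\Omega$ there are $R,c>0$ and a subsequence along which $E_p(\mathcal U_R)\ge ch^{\frac12+\frac1{2p}}$.*

(d) *Let $q_a>0$ and $1\le p\le2$. There are $R,c>0$ such that, for all small $\alpha>0$,*

$$\sup_{\widehat u\in\mathcal U_R}\|\bar q_\alpha-\bar q_0\|_{L^p(I)}\ge c\alpha^{\frac12+\frac1{2p}}.$$

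The proof occupies section 7.

## 5. Elliptic estimates and proof of Theorem 3.1

For $z=i\omega$, let $G_h^z=(A_h+z)^{-1}\delta_h$, so that $m_h(\omega)=\|G_h^z\|_\Omega^2$. We abbreviate $G=G^0$ and $G_h=G_h^0$. For $w$ in the domain of $A$,

$$(w-R_hw)(x_0)=\int_\Omega(G-G_h)\,Aw\,dx. \tag{5.1}$$

Given $f\in L^2(\Omega)$, set $w=(A+z)^{-1}f$, $w_h=(A_h+z)^{-1}P_hf$, and $\eta=w-R_hw$. Then $(A_h+z)(R_hw-w_h)=-zP_h\eta$, and hence

$$\int_\Omega(G^z-G_h^z)f\,dx=(w-w_h)(x_0)=\eta(x_0)-z\int_\Omega G_h^z\,\eta\,dx. \tag{5.2}$$

We have $\|Aw\|_\Omega\le\|f\|_\Omega$ and $|z|\,\|G_h^z\|_\Omega\le\|\delta_h\|_\Omega$. Thus (3.1) gives

$$\|G^z-G_h^z\|_\Omega\le ch^{1/2}\qquad(z\in i\mathbb R). \tag{5.3}$$

For $z=0$, this is the classical estimate; cf. [4].

**Lemma 5.1.** *There holds $\int_\Omega|G-G_h|\,|x-x_0|^{-1}dx\le ch$.*

*Proof.* We use the interior estimate of Schatz and Wahlbin [16, Theorem 5.1], after dilating $B_\varrho$ to the unit ball. It provides $C_0\ge2$ such that, for $C_0h\le\varrho\le\varrho_0$,

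$$|(w-R_hw)(x_0)|\le c\ln(\varrho/h)\,h^2|w|_{W^{2,\infty}(B_\varrho)}+c\varrho^{-3/2}\|w-R_hw\|_{B_\varrho}.$$

If $Aw$ vanishes in $B_{2\varrho}$, the mean value property of $\nabla^2w$ and $H^2$ regularity give $|w|_{W^{2,\infty}(B_\varrho)}\le c\varrho^{-3/2}\|Aw\|_\Omega$. By (3.1) and (5.1), it follows that

$$\|G-G_h\|_{\Omega\setminus B_{2\varrho}}\le ch^2\varrho^{-3/2}\ln(\varrho/h).$$

We use this on the dyadic annuli with $\varrho=2^jC_0h\le\varrho_0$, extending the last one to $\partial\Omega$. On $B_{2C_0h}$ we use (5.3). The integral is then bounded by $ch+ch\sum_{j\ge0}(j+1)2^{-j}$. ∎

**Lemma 5.2.** *There holds $|m_0(\omega)-m_h(\omega)|\le ch$ for all $\omega\in\mathbb R$.*

*Proof.* By (5.3), $m_h\le2m_0+ch$. For $|\omega|\ge h^{-2}$, both symbols are therefore bounded by $ch$.

Let $|\omega|\le h^{-2}$. Then $\|G^z\|_\Omega+\|G_h^z\|_\Omega\le c\langle\omega\rangle^{-1/4}$, and

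$$m_0-m_h=2\operatorname{Re}\int_\Omega(G^z-G_h^z)\overline{G^z}\,dx-\|G^z-G_h^z\|_\Omega^2.$$

The last term is $\mathcal O(h)$ by (5.3). For the first, apply (5.2) with $f=\overline{G^z}$, so that $Aw=\operatorname{Re}G^z$. The integral term in (5.2) is bounded by $c|\omega|\langle\omega\rangle^{-1/2}h^2\le ch$.

Finally, $G^z=\int_0^\infty e^{-zt}\Gamma(t,x_0,\cdot)\,dt$ implies $|Aw|\le G\le(4\pi|x-x_0|)^{-1}$. Hence $|\eta(x_0)|\le ch$ by (5.1) and Lemma 5.1. ∎

We turn to the proof of Theorem 3.1. For $\Theta\le\Theta_h$,

$$\mu_h((0,\Theta])\le2\Theta^2m_h(\Theta)\le c\Theta^2(\Theta^{-1/2}+h)\le c\Theta^{3/2}.$$

The bound extends to larger $\Theta$, since $\mu_h$ has no mass above $\Theta_h$.

With $M_h=\|\delta_h\|_\Omega^2$, define $\tilde\mu=\mu_h-\mu^-+\mu^+$, where

$$d\mu^-=\frac{\lambda^2}{2\Theta_h^2}\,d\mu_h,\qquad d\mu^+=\frac{M_h}{4\Theta_h^{3/2}}\,\lambda^{1/2}1_{\{\lambda>\Theta_h\}}\,d\lambda.$$

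This is a positive measure. By (3.1), the coefficient $M_h\Theta_h^{-3/2}$ is bounded above and below by positive constants.

The symbols $m^\pm$ of $\mu^\pm$ satisfy $m^+(0)=m^-(0)=M_h/(2\Theta_h^2)\le ch$. Using (2.5) for $\mu^-$, we also find

$$0\le m^\pm(0)-m^\pm(\omega)=\int\frac{\omega^2\,d\mu^\pm}{\lambda^2(\lambda^2+\omega^2)}\le|\omega|\int\lambda^{-3}d\mu^\pm\le ch^3|\omega|.$$

This proves the second estimate in (3.3). The first then follows from Lemma 5.2.

It remains to check admissibility. The upper bound for $\tilde m$ follows from (2.5), since $\tilde\mu$ is supported in $[\lambda_1,\infty)$. For the lower bound, we have both

$$\tilde m\ge m_0-ch\qquad\text{and}\qquad\tilde m\ge m^+\ge c\min(h,\langle\omega\rangle^{-1/2}).$$

Use the first inequality where $\langle\omega\rangle^{-1/2}$ exceeds a fixed large multiple of $h$, and the second elsewhere. ∎

## 6. Proof of Theorem 3.2

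We split the residual as

$$r=(b_{kh}-b)+(\tilde H-H_h)q+(H_h-H_{kh})q$$

and treat the three parts in three lemmas.

**Lemma 6.1.** *There holds $\|b-b_{kh}\|_I\le c\ell^4\rho$ and $\|D_k^*P_k(b-b_{kh})\|_I\le c\ell$.*

*Proof.* After reversing time, $b$ and $b_{kh}$ are the values at $x_0$ of the solution $v$ of $v_t+Av=f$, $v(0)=0$, and of its cG(1)dG(0) approximation $v_{kh}$. Here $|f|\le R$, and $D_k^*$ becomes $D_k$.

Discrete maximal regularity [14], in the form stated in [13, Theorem 3.2], gives

$$\|A_hv_{kh}\|_{L^\infty(I\times\Omega)}\le c\ell\|f\|_{L^\infty(I\times\Omega)}.$$

Since $P_h$ is stable in $L^\infty(\Omega)$ [9], the discrete equation implies $|D_kv_{kh}|\le c\ell$. Also $|D_kP_kv|\le c\ell$ by (2.2). This proves the second estimate.

For the first, we use the interior best approximation result [13, Theorem 3.4] with $p=\infty$. For every $\chi\in X_k\otimes V_h$, it bounds $\|(v-v_{kh})(\cdot,x_0)\|_I$ by

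$$c\ell^2\Big(\sum_{y\in\{v,\pi_kv\}}\big(\|y-\chi\|_{L^2(I;L^\infty(B_{\varrho_0}))}+\|y-\chi\|_{I\times\Omega}\big)+h\|\nabla(v-\chi)\|_{I\times\Omega}\Big).$$

We choose $\chi=i_hP_kv$. By (2.2), the functions $v-P_kv$ and $v-\pi_kv$ are bounded by $c\ell k$, and $AP_kv=P_kf-D_k\pi_kv$ is bounded by $c\ell$.

The constant in the interior $W^{2,s}$ estimate for the Laplacian is $\mathcal O(s)$ for $s\ge2$. Taking $s=|\ln h|$, we obtain

$$\|P_kv-\chi\|_{L^\infty(I\times B_{\varrho_0})}\le cs\,h^{2-3/s}\ell\le c\ell^2h^2.$$

Finally, $\|v_t\|_{I\times\Omega}+\|Av\|_{I\times\Omega}\le c$ gives

$$\|P_kv-\chi\|_{I\times\Omega}+h\|\nabla(P_kv-\chi)\|_{I\times\Omega}\le ch^2$$

and

$$h\|\nabla(v-P_kv)\|_{I\times\Omega}\le h\|v-P_kv\|_{I\times\Omega}^{1/2}\|A(v-P_kv)\|_{I\times\Omega}^{1/2}\le chk^{1/2}\le c\rho.$$

Collecting these bounds proves the first estimate. ∎

**Lemma 6.2.** *The function $g=(\tilde H-H_h)q$ satisfies $\|g\|_I\le c\ell h^2$ and $\|D_k^*P_kg\|_I\le c\ell^2$.*

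*Proof.* By (2.4), $g$ extends to a function on $\mathbb R$ that is odd about $T$ and has Fourier transform $(\tilde m-m_h)\mathcal Fq^\circ$. From (2.10) and (3.3),

$$\|g\|_2^2\le c\sum_{j\ge0}h^2\min(1,h^44^j)(j+1)^22^{-j}\le c\ell^2h^4.$$

Next, (2.5) and Theorem 3.1 imply $|\tilde m-m_h|\le c\langle\omega\rangle^{-1/2}$. Hence $\|\mathcal Fg\|_{\mathcal A_j}\le c(j+1)2^{-j}$.

Split $g=g_1+g_2$ into the frequencies $|\omega|\le1/k$ and $|\omega|>1/k$. Then $\|g_1'\|_2\le c\ell^{3/2}$ and $\|g_2\|_2\le c\ell k$. Moreover, $g_1$ is still odd about $T$, so $g_1(T)=0$. On a quasi-uniform time mesh this implies $\|D_k^*P_kg_1\|_I\le c\|g_1'\|_I$. The inverse inequality handles $g_2$. ∎

**Lemma 6.3.** *There holds $\|(H_h-H_{kh})q\|_I\le c\ell^2k$. Consequently, $\|D_k^*P_k(H_h-H_{kh})q\|_I\le c\ell^2$.*

*Proof.* Let $S_k^\lambda=(D_k+\lambda)^{-1}P_k$ and $H_k^\lambda=(S_k^\lambda)^*S_k^\lambda$. Then $\|S_k^\lambda\|\le1/\lambda$ and $H_{kh}=\int H_k^\lambda\,d\mu_h$.

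For $y=S^\lambda q$, integrating the differential equation over each $I_n$ gives

$$(D_k+\lambda)(\pi_ky-S_k^\lambda q)=\lambda P_k(\pi_ky-y).$$

Hence $\|(S^\lambda-S_k^\lambda)q\|_I\le2k\|y'\|_I$. Reversing time gives the analogous estimate for the adjoints. With $z=H^\lambda q$, we conclude that

$$\|(H^\lambda-H_k^\lambda)q\|_I\le2k\big(\|z'\|_I+\lambda^{-1}\|y'\|_I\big).$$

On $I$, the functions $y$ and $z$ are obtained from $q^\circ$ by the Fourier multipliers $(\lambda+i\omega)^{-1}$ and $(\lambda^2+\omega^2)^{-1}$. For $\lambda_1\le\lambda\le\Theta_h$, (2.10) therefore gives

$$\|(H^\lambda-H_k^\lambda)q\|_I\le\frac{ck}\lambda\Big\|\frac{\omega\,\mathcal Fq^\circ}{\lambda+i\omega}\Big\|_2\le ck\ell\,\lambda^{-3/2}.$$

By (2.5) and Theorem 3.1, $\int\lambda^{-3/2}d\mu_h\le c\ell$. This proves the first estimate. The second follows from the inverse inequality. ∎

The three lemmas together prove Theorem 3.2.

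## 7. Proof of Theorem 4.4

We can prescribe $b$ rather than $\widehat u$. Indeed, if $b$ is Lipschitz with $b(T)=0$ and $\varrho\le\varrho_0$, then (2.1) shows that

$$\widehat u=-b'\varphi_\varrho+b\,A\varphi_\varrho\quad\text{satisfies}\quad S^*\widehat u=b. \tag{7.1}$$

*Proof of* (a) *and* (b). *Step 1: The term $k^{1/2}$.* Let $\zeta\in C_c^\infty(I)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[T/4,3T/4]$. Put

$$q_*=\zeta\cos(\omega_0t),\qquad \omega_0=2\pi/\min_nk_n.$$

Each $I_n$ contains a full period of the cosine. Hence the $L^1(I)$ distance from $q_*$ to $X_k$ is at least $c$.

Since $|\mathcal Fq_*^\circ|\le c\sum_\pm\langle\omega\pm\omega_0\rangle^{-3}$, Lemma 2.1 gives

$$|Hq_*|\le ck^{1/2},\qquad |(Hq_*)'|\le ck^{-1/2}.$$

Use (7.1) with $b=\theta k^{1/2}Hq_*$ and $\varrho=\varrho_0$, for a small fixed $\theta>0$. Then $\widehat u\in\mathcal U_1$ and $\bar q_0=\theta k^{1/2}q_*$. Thus $E_1(\mathcal U_1)\ge ck^{1/2}$.

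If instead $b=\theta Hq_*$ and $\varrho=k^{1/2}$, then $|\widehat u|\le c\theta k^{-1/2}1_{B_\varrho}$. For small $\theta$, this function lies in the unit ball of $L^\infty(I;L^3(\Omega))$, while $\bar q_0=\theta q_*$. This proves (b).

*Step 2: The term $h^3/k$.* Let $\theta=\theta_0\min(1,h^3/k)$ with $\theta_0$ small. Define $y\in X_k\cap Q_{\rm ad}$ by

$$y_n=(-1)^{n+1}\theta k/k_n.$$

The recursion $(1+k_n\lambda)u_n=u_{n-1}+k_ny_n$, $u_0=0$, yields $0\le(-1)^{n+1}u_n\le\theta k$ by induction. Applying this to each eigenvalue of $A_h$ shows that $\widehat u=S_{kh}y$ satisfies

$$\|\widehat u(t)\|_\Omega\le\theta k\|\delta_h\|_\Omega\le c\theta kh^{-3/2}.$$

By the inverse inequality, $|\widehat u|\le c\theta kh^{-3}\le1$. For this desired state, $\bar q_{0,kh}=y$.

Testing (2.3) with $\xi=0$ gives $\|S\bar q_0\|_{I\times\Omega}\le\|\widehat u\|_{I\times\Omega}$. Moreover, $\|\Delta_sy^\circ\|_2^2\le c\theta^2\min(1,|s|/k)$ implies $\|y^\circ\|_{H^{1/4}(\mathbb R)}\le c\theta k^{-1/4}$. By (2.4) and Lemma 2.1,

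$$|(\bar q_0,y)_I|\le c\|S\bar q_0\|_{I\times\Omega}\|y^\circ\|_{H^{1/4}(\mathbb R)}\le c\theta^2(k/h^2)^{3/4}.$$

If $k/h^2$ is below a small constant, then

$$c\theta\|y-\bar q_0\|_{L^1(I)}\ge(y-\bar q_0,y)_I\ge\tfrac12\theta^2T,$$

so $E_1(\mathcal U_1)\ge c\theta$. Otherwise $h^3/k\le ck^{1/2}$, and Step 1 suffices. ∎

For (c) and (d), we construct data for which the perturbation concentrates on many short intervals. Let $\mathbf 1$ be the constant function on $I$.

**Lemma 7.1.** *Let $q_a>0$ and $1\le p\le2$. Let $H_2$ belong to an admissible measure. Let $H_1$ either belong to an admissible measure or equal $\varepsilon+H_2$. Suppose that $D=(H_1-H_2)\mathbf 1$ satisfies*

$$\int_ID\,dt\ge c_1\varepsilon,\qquad\|D\|_I\le c_2\varepsilon$$

*with fixed $c_1,c_2>0$. For small $\varepsilon$ there is a function $b$, with $b(T)=0$ and Lipschitz constant bounded independently of $\varepsilon$, with the following property. The solutions $q_1,q_2$ of (2.3) with $\alpha=0$ and $H$ replaced by $H_1,H_2$ satisfy*

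$$\|q_1-q_2\|_{L^p(I)}\ge c\varepsilon^{\frac12+\frac1{2p}}.$$

*Proof.* By the inequalities of Chebyshev and Cauchy–Schwarz, there is a fixed $\theta>0$ such that

$$U=\{t\in[\theta,T-\theta]:\ \theta\varepsilon\le D(t)\le\varepsilon/\theta\}$$

has measure at least $\theta$. Choose a maximal $\varepsilon^{1/2}$-separated set $Y\subset U$. Its cardinality is comparable to $\varepsilon^{-1/2}$. Put $g=\operatorname{dist}(\cdot,Y)$.

By (2.4), an operator $H_\mu$ has the positive kernel $\kappa(t-s)-\kappa(2T-t-s)$, and

$$(H_\mu\mathbf 1)'(t)=\kappa(t)-2\kappa(t-T)+\kappa(t-2T).$$

Hence the functions $H_i\mathbf 1$ are positive in $I$ and uniformly Lipschitz on $J=[\theta/4,T-\theta/4]$. Let $\gamma\ge1$ be a fixed bound for the Lipschitz constant of $D$ on $J$.

Choose a smooth function $\chi$, supported in $J$, with $0\le\chi\le1$ and $\chi=1$ on $[\theta/2,T-\theta/2]$. Set

$$b=q_a\chi\,(H_1\mathbf 1-2\gamma g).$$

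Since $q_aH_1\mathbf 1\ge b$, we have $q_1\equiv q_a$. Write $q_2=q_a+\eta$, where $\eta\ge0$, and note that

$$b-q_aH_2\mathbf 1=q_a\big(\chi(D-2\gamma g)-(1-\chi)H_2\mathbf 1\big). \tag{7.2}$$

Where $\eta>0$, (2.3) gives $b\ge H_2q_2\ge q_aH_2\mathbf 1$. By (7.2), at such points $\chi>0$ and $2\gamma g\le D\le\varepsilon/\theta+\gamma g$. Thus $g\le c\varepsilon$ there, and

$$|\{\eta>0\}|\le c\varepsilon^{1/2}. \tag{7.3}$$

The set $W=\{g\le\theta\varepsilon/(6\gamma)\}$ has measure at least $c\varepsilon^{1/2}$. On $W$, the expression (7.2) is at least $q_a\theta\varepsilon/2$. By (2.3), almost everywhere in $W$ either $\eta=q_b-q_a$ or $H_2\eta\ge c\varepsilon$.

Lemma 2.2(a) and the separation of $Y$ give

$$\|H_21_W\|_{L^\infty(I)}\le c\varepsilon^{1/2}+c\varepsilon\sum_{1\le j\le c\varepsilon^{-1/2}}(j\varepsilon^{1/2})^{-1/2}\le c\varepsilon^{1/2}.$$

Consequently,

$$c\varepsilon^{3/2}\le\int_W(H_2\eta+\varepsilon\eta)\,dt\le c\varepsilon^{1/2}\|\eta\|_{L^1(I)}.$$

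Thus $\|\eta\|_{L^1(I)}\ge c\varepsilon$. Hölder's inequality and (7.3) finish the proof. ∎

Assertion (d) follows from Lemma 7.1 with $\varepsilon=\alpha$, $H_1=\alpha+H$, and $H_2=H$, together with (7.1).

For (c), we must verify the hypothesis on $D$. We regard $F(x_0)=(H\mathbf 1,\mathbf 1)_I$ and $F_h(x_0)=(H_h\mathbf 1,\mathbf 1)_I$ as functions of the position of the source.

**Lemma 7.2.** *Along any sequence of quasi-uniform meshes with $h\to0$,*

$$\limsup h^{-1}|F(x)-F_h(x)|>0\quad\text{for almost every }x\in\Omega.$$

*Proof.* We have

$$F(x)=\int_0^T\!\!\int_0^t\!\!\int_0^t\Gamma(s+s',x,x)\,ds\,ds'\,dt.$$

The difference between $\Gamma$ and the free heat kernel is smooth in $\Omega\times\Omega$ up to time zero. Hence $F$ is smooth in $\Omega$.

On a cell $\mathcal C$ that does not touch $\partial\Omega$, the spatially discrete state generated by $\mathbf 1$ is an affine function of the source position. Therefore $\partial_1^2F_h=2\|y\|_{I\times\Omega}^2$ on $\mathcal C$, where $y(t)\in V_h$, $y(0)=0$, and

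$$(y_t,\chi)_\Omega+(y,A_h\chi)_\Omega=\partial_1\chi|_{\mathcal C}\qquad(\chi\in V_h).$$

At least one nodal basis function $\chi$ has $|\partial_1\chi|\ge c/h$ on $\mathcal C$, and it satisfies $\|\chi\|_\Omega+\|A_h\chi\|_\Omega\le ch^{-1/2}$. Multiplying the equation by $T-t$ and integrating gives $\|y\|_{I\times\Omega}\ge ch^{-1/2}$.

Let $\Omega'\Subset\Omega$. For small $h$, it follows that $\partial_1^2(F_h-F)\ge c/h$ on every cell meeting $\Omega'$. On a segment in such a cell parallel to the first axis, the set $\{|F_h-F|\le\theta h\}$ therefore has length at most $c\theta^{1/2}h$. Summing over the cells, this set has measure at most $c\theta^{1/2}$ in $\Omega'$.

By Fatou's lemma, the subset of $\Omega'$ where $h^{-1}|F-F_h|\to0$ has measure at most $c\theta^{1/2}$ for every $\theta>0$. It is thus a null set. ∎

*Proof of* (c). Choose $x_0$ as in Lemma 7.2, and a subsequence along which $|F(x_0)-F_h(x_0)|\ge ch$. Since $|\mathcal F\mathbf 1^\circ|\le c\langle\omega\rangle^{-1}$, (2.4) and (3.3) give

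$$|((\tilde H-H_h)\mathbf 1,\mathbf 1)_I|\le ch^3|\ln h|,\qquad\|(H-\tilde H)\mathbf 1\|_I\le ch.$$

Hence $|\int_I(H-\tilde H)\mathbf 1\,dt|\ge ch$ for small $h$ in this subsequence. Lemma 7.1 applies with $\varepsilon=h$, taking $H_1,H_2$ to be $H,\tilde H$ in the appropriate order.

By (7.1), we obtain desired states in a fixed ball $\mathcal U_R$ such that

$$\|\bar q_0-\tilde q\|_{L^p(I)}\ge ch^{\frac12+\frac1{2p}}.$$

Because $k$ is comparable to $h^2$, Proposition 4.1 gives $\|\tilde q-\bar q_{0,kh}\|_I\le c\ell^4h$. This is of higher order for $p>1$, and the triangle inequality proves (c). ∎
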